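# Combinatorial Multi-Access Coded Caching with Private Caches: Improved Delivery and the Exact Uncoded-Placement Rate for Large Access Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the caching network of Singh, Mahesh and Rajan, in which every $r$-subset of $\Lambda$ access caches serves one user, each user has a private cache, and there are at least as many files as users. Those authors gave a delivery scheme for a restricted set of parameters, the intersection class. We keep their placement and subpacketization and give a linear delivery scheme that needs no intersection condition. Its rate is strictly lower at every point of the intersection class with nonzero access memory and nonzero rate, and the ratio of the two rates is unbounded. We also prove a lower bound over all uncoded placements. It shows that, under uncoded placement, the new scheme is within a factor of two of optimal in the intersection class and exactly optimal in the uniform-intersection subclass. For $r\ge2$, we determine the optimal uncoded-placement rate at every private cache size, provided each access cache holds at least a fraction $(\Lambda-r-1)/\Lambda$ of the library.

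## I. Introduction

Coded caching uses content stored in advance to make one transmission useful to several users. The original scheme of Maddah-Ali and Niesen [1] is optimal under uncoded placement when there are at least as many files as users [2], [3]. Muralidhar, Katyal and Rajan [4] extended it to the combinatorial multi-access network, and Brunero and Elia [5] proved the extension optimal in the same sense. Namboodiri and Rajan [6] showed that coded placement can do better in that network.

Singh, Mahesh and Rajan [7] added a private cache at each user, which gives the combinatorial multi-access plus private (CMAP) network. They designed a scheme for one private cache size. In [8] they treated further sizes, subject to a condition that defines the *intersection class*. Their index coding lower bound applies to one fixed placement and leaves a gap. In their running example, the rate is $10/30$ and the bound is $7/30$.

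This paper improves the main achievability theorem of [8] in three ways.

1. We remove the intersection condition and lower the rate, with no change to the placement or subpacketization (Theorem 2 and Corollary 1). The cost is arithmetic over an extension of the binary field.
2. In the intersection class, we show that the new rate is less than twice the optimum over all uncoded placements (Theorem 3 and Corollary 2).
3. For $r\ge2$ and large access caches, we determine that optimum exactly (Theorem 4). This covers the uniform-intersection subclass of [8]. In the example above, the optimum is $7/30$.

The scheme starts from the XOR messages of [8] and sends fewer linear combinations of them. Compressing messages by an MDS code goes back to [9], and omitting linearly dependent multicast messages appears in [3]. Our combinations use minors and exterior products, tools also used for regenerating codes [10], [11]. The converse uses the acyclic bound of [2], [3] and, as in [5], orders the users through a permutation of the access caches. The new steps are a single small space of combinations from which every user can decode, and an inequality that controls placements whose bits are replicated in different numbers of access caches.

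*Organization of the paper:* Section II gives the model and the earlier results that we use. Section III states our results, and Section IV proves them. Section V contains numerical comparisons, and Section VI concludes.

*Notations:* We write $[m]=\{1,\dots,m\}$ and $z^+=\max\{z,0\}$. A binomial coefficient $\binom mk$ is zero unless $0\le k\le m$.

## II. System Model and Preliminaries

### A. System Model

A server holds $N$ independent, uniformly distributed files $W_1,\dots,W_N$ of $B$ bits each. There are $\Lambda$ access caches of $M_aB$ bits each. The users are the $K=\binom\Lambda r$ subsets $U\subseteq[\Lambda]$ of size $r$. User $U$ reads the access caches in $U$ and its own private cache of $M_pB$ bits. **We assume $N\ge K$ throughout.** Unlike [8], we do not restrict attention to $rM_a+M_p<N$.

1. *Placement Phase:* The caches are filled before the demands are known. A placement is *uncoded* if each cache stores a subset of the library bits.
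2. *Delivery Phase:* User $U$ requests the file $W_{d_U}$. The server broadcasts at most $RB$ bits, from which every user must recover its file with the help of its caches.

Let $R^*_{UC}$ be the infimum of the rates $R$ that suffice for all demands. The infimum is over all file sizes, all uncoded placements and all delivery schemes, linear or not.

Put $t_a=\Lambda M_a/N$ and $t_p=KM_p/N$. For an integer $t_a$ with $0\le t_a\le\Lambda-r$, define
$$
n=\Lambda-t_a,\qquad c=n-r,\qquad A=\binom{\Lambda}{t_a},\qquad D=\binom nr,\qquad L=\binom{\Lambda}{t_a+r}.
$$
Thus $D$ is the number of users disjoint from a given set of $t_a$ access caches.

### B. The Placement and Rate of [8]

Let $\mathcal Q$ be the family of the $L$ subsets of $[\Lambda]$ of size $t_a+r$. For $|S|=t_a$, let $\mathcal Q_S=\{Q\in\mathcal Q:S\subseteq Q\}$. The map $Q\mapsto Q\setminus S$ identifies $\mathcal Q_S$ with the $D$ users disjoint from $S$.

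For an integer $0\le t_p\le D$, the placement of [7], [8] splits each file $W_m$ into
$$
F=A\binom D{t_p}
$$
equal mini-subfiles $W_{m,S,\mathcal T}$, where $|S|=t_a$, $\mathcal T\subseteq\mathcal Q_S$ and $|\mathcal T|=t_p$. This mini-subfile is stored in the access caches in $S$, and in the private cache of user $Q\setminus S$ for each $Q\in\mathcal T$.

By [8, Claim 1], the intersection class consists of the integer points with $t_p\ge1$ and
$$
t_p\,c<r. \tag{1}
$$
If $c=0$ and $t_p\ge1$, no transmission is needed. We therefore take $c\ge1$ whenever we refer to this class.

**Theorem 1** ([8, Theorem 3]). *In the intersection class, this placement achieves the rate*
$$
R_{\rm int}=\sum_{i=1}^{r-1}\frac{\binom ni\,N_i}{\binom D{t_p}\binom{t_a+i}{t_a}},
\qquad
N_i=\sum_{j=0}^{r-i-1}(-1)^j\binom{n-i}{j}\binom{\binom{n-i-j}{r-i-j}}{t_p+1}.
$$

By inclusion–exclusion, $N_i$ counts the families of $t_p+1$ distinct $r$-subsets of an $n$-set whose intersection is a prescribed $i$-set. In the intersection class with $t_p=1$, the rate of [7] also equals $R_{\rm int}$.

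The *uniform-intersection subclass* is the part of the class in which all families of $t_p+1$ distinct $r$-subsets of an $n$-set have intersections of the same size. This is exactly the case $c=1$. To see this, take complements, which are $c$-sets. If $c=1$, their union always has $t_p+1$ elements. If $c\ge2$, condition (1) lets us choose them pairwise disjoint, and we can also choose them distinct but overlapping.

### C. Index Coding

Fix any uncoded placement. The *type* of a library bit is the pair $(S,T)$, where $S$ is the set of access caches that store it and $T$ is the set of users disjoint from $S$ that store it privately. User $U$ lacks the bit exactly when $U\cap S=\emptyset$ and $U\notin T$. For a uniformly chosen library bit, the memory constraints give
$$
\mathbb E|S|\le t_a,\qquad \mathbb E|T|\le t_p. \tag{2}
$$

For an ordering $\sigma=(U_1,\dots,U_K)$ of the users, let $\ell_\sigma(S,T)$ be the largest $k\ge0$ such that $U_1,\dots,U_k$ all lack a bit of type $(S,T)$. We use the acyclic bound of [2], [3] in the following form.

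**Lemma 1.** *For every ordering $\sigma$, the worst-case rate of any delivery scheme satisfies $R\ge\mathbb E\,\ell_\sigma(S,T)$.*

*Proof.* Fix distinct demands, and let $X$ be the broadcast. Let $Z_k$ consist of the cache contents available to $U_1,\dots,U_k$ and the files requested by $U_1,\dots,U_{k-1}$. Decodability gives
$$
H(X\mid Z_k)\ge H(W_{d_{U_k}}\mid Z_k)+H(X\mid Z_{k+1}),
$$
where the last term is omitted for $k=K$. Hence $RB\ge\sum_k H(W_{d_{U_k}}\mid Z_k)$. The $k$th term is the number of bits of $W_{d_{U_k}}$ that $U_1,\dots,U_k$ all lack. Average over all distinct demands, so that each $d_{U_k}$ is uniform on $[N]$. ∎

## III. Main Results

Theorem 2 gives the new rate, and Corollary 1 compares it with Theorem 1. Theorem 3 gives the lower bound. Corollary 2 and Theorem 4 are the resulting optimality statements.

**Theorem 2.** *For all integers $0\le t_a\le\Lambda-r$ and $0\le t_p\le D$, the placement of Section II-B achieves the worst-case rate*
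$$
R_{\rm new}=\frac{\binom{D-1}{t_p+1}+(L-D+1)\binom{D-1}{t_p}}{F}
=\frac1A\Big(1-\frac{t_p}{D}\Big)\Big(L-D+\frac{D}{t_p+1}\Big). \tag{3}
$$
*The subpacketization is $F$. The delivery is linear over any finite field of characteristic two with at least $L$ elements.*

*Proof.* See Section IV-A. ∎

At $t_p=0$, (3) is the rate of [4]. At $t_a=0$, it is the rate of [1]. Memory sharing extends it to non-integer points.

**Corollary 1.** *In the intersection class, $R_{\rm int}=\binom{L}{t_p+1}/F$ and*
$$
R_{\rm int}-R_{\rm new}=\frac1F\sum_{j\ge2}\binom{L-D+1}{j}\binom{D-1}{t_p+1-j}. \tag{4}
$$
*This difference is positive whenever $t_a\ge1$. For $r\ge2$, $\Lambda=r+2$, $t_a=1$ and $t_p=r-1$,*
$$
\frac{R_{\rm int}}{R_{\rm new}}=\frac{(r+1)(r+2)}{4r+2}>\frac r4 .
$$

*Proof.* Let $p_i$ count the families $\mathcal P\subseteq\mathcal Q$ of size $t_p+1$ with $|\bigcap\mathcal P|=t_a+i$. Counting the pairs $(S,\mathcal P)$ with $|S|=t_a$ and $S\subseteq\bigcap\mathcal P$ in two ways gives
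$$
p_i\binom{t_a+i}{t_a}=A\binom niN_i .
$$
Hence $FR_{\rm int}=\sum_{i=1}^{r-1}p_i$.

Each member of $\mathcal Q$ omits $c$ elements of $[\Lambda]$. By (1), every family of size $t_p+1$ therefore satisfies $|\bigcap\mathcal P|\ge t_a+r-t_pc>t_a$. It also satisfies $|\bigcap\mathcal P|<t_a+r$, because it has at least two members. So the sum counts all $\binom L{t_p+1}$ families.

Expand $\binom L{t_p+1}$ by Vandermonde's identity, using $L=(L-D+1)+(D-1)$. The terms $j=0,1$ form the numerator in (3), which proves (4). If $t_a\ge1$, then $L=\binom\Lambda c>\binom nc=D$. Since $1\le t_p<r<D$, the term $j=2$ is then positive.

For the stated family of parameters, the two numerators are $\binom{r+2}{2}$ and $2r+1$. ∎

That family has $rM_a+M_p=N(1-2/K)$, so the unbounded gain occurs inside the memory range considered in [8].

**Theorem 3.** *Let $t_a\ge0$ be an integer with $1\le c<r$, and put $D'=\binom{n-1}{r}=cD/n$. For every real $t_p\ge0$, we have $R^*_{UC}\ge R_{\rm lb}(t_p)$, where*
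$$
R_{\rm lb}(t)=\frac1A\left[(L-D+D')\Big(1-\frac{t(D'+1)}{2D}\Big)+\Big(1-\frac{tD'}{D}\Big)^{+}\frac{(D-D'-t)^+}{t+1}\right]. \tag{5}
$$

**Corollary 2.** *In the intersection class,*
$$
\Big(1-\frac\delta2\Big)R_{\rm new}\le R^*_{UC}\le R_{\rm new},
\qquad\text{where}\quad
\delta=\frac{t_p(D'-1)}{D-t_p}\le\frac{t_pc}{n}<1 .
$$
*In particular, $R_{\rm new}<2R^*_{UC}$, and $R_{\rm new}/R^*_{UC}\to1$ as $t_pc/n\to0$, uniformly in $t_a$. In the uniform-intersection subclass, $\delta=0$ and $R_{\rm new}=R^*_{UC}$.*

*Proof.* Theorem 3 and Corollary 2 are proved in Section IV-B. ∎

**Theorem 4.** *Let $2\le r\le\Lambda-1$, put $a_0=\Lambda-r-1$, and define*
$$
\rho(t)=\frac{(r+1-t)(\Lambda+a_0t)}{(r+1)(t+1)\binom{\Lambda}{a_0}},\qquad t=0,1,\dots,r+1 .
$$

*(i) If $t_a=a_0$ and $t_p\in\{0,\dots,r+1\}$, then $R^*_{UC}=\rho(t_p)$.*

*(ii) For all real $t_a\ge a_0$ and $t_p\ge0$, $R^*_{UC}$ is the least rate obtainable, within the memory constraints, by memory sharing among the following triples $(t_a,t_p,R)$:*
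$$
(a_0,t,\rho(t))\ \ (0\le t\le r+1),\quad (a_0+1,0,1/K),\quad (a_0+1,1,0),\quad (a_0+2,0,0). \tag{6}
$$

*Proof.* See Section IV-C. ∎

**Remark 1.** Our optimality statements concern uncoded placement only. For $r,t_a\ge2$, the coded placement of [6] lets each user recover the same subfiles from smaller access caches. Our delivery can be used unchanged on top of that placement.

## IV. Achievability Scheme and Lower Bound

### A. Achievability Scheme

We first define the coded symbols and illustrate their use. Write $t=t_p$. If $t=D$, every user already has the whole library, so assume $t<D$.

Let $\mathbb F$ be a finite field of characteristic two with $|\mathbb F|\ge L$. Regard each mini-subfile as a vector over $\mathbb F$.

**Definition 1.** For $\mathcal P\subseteq\mathcal Q$ with $|\mathcal P|=t+1$, let
$$
Y_{\mathcal P}=\sum_{\substack{S\subseteq\bigcap\mathcal P\\|S|=t_a}}\ \sum_{Q\in\mathcal P}W_{d_{Q\setminus S},\,S,\,\mathcal P\setminus\{Q\}} .
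$$
An empty sum is zero. In the intersection class, these are the transmissions of [8].

Choose distinct elements $\alpha_Q\in\mathbb F$ for $Q\in\mathcal Q$. Let $V$ be the $(D-1)\times L$ matrix with entries $V_{j,Q}=\alpha_Q^{j-1}$. Any $D-1$ of its columns form an invertible Vandermonde matrix. Write $\Delta_{J,\mathcal T}$ for its minor with rows $J$ and columns $\mathcal T$, with $\Delta_{\emptyset,\emptyset}=1$.

We work in the commutative algebra
$$
\mathbb F[e_Q:Q\in\mathcal Q]\big/(e_Q^2:Q\in\mathcal Q).
$$
In characteristic two this is the exterior algebra, and the square of every linear form is zero. Put
$$
e_{\mathcal T}=\prod_{Q\in\mathcal T}e_Q,\qquad \zeta_j=\sum_Q V_{j,Q}\,e_Q,\qquad \zeta_J=\prod_{j\in J}\zeta_j .
$$
Permanents equal determinants in characteristic two, so $\zeta_J=\sum_{|\mathcal T|=|J|}\Delta_{J,\mathcal T}\,e_{\mathcal T}$.

**Definition 2.** Let $Y(\cdot)$ be the linear map on the forms of degree $t+1$ given by $Y(e_{\mathcal P})=Y_{\mathcal P}$. For $Q\in\mathcal Q$ and $J\subseteq[D-1]$ with $|J|=t$, put
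$$
X_{Q,J}=Y(e_Q\zeta_J)=\sum_{\substack{\mathcal T\subseteq\mathcal Q\setminus\{Q\}\\|\mathcal T|=t}}\Delta_{J,\mathcal T}\,Y_{\mathcal T\cup\{Q\}} . \tag{7}
$$

**Example 1.** Take the system of [8, Example 1], with $\Lambda=5$, $r=3$, $N=10$ and $M_a=M_p=2$. Then $t_a=1$, $t=2$, $D=4$, $L=5$ and $F=30$. Write $Q_j=[5]\setminus\{j\}$ and $Y_{ijk}=Y_{\{Q_i,Q_j,Q_k\}}$. The scheme of [8] sends all ten symbols $Y_{ijk}$.

We send seven symbols: $Y(\zeta_1\zeta_2\zeta_3)$, the three $X_{Q_1,J}$ and the three $X_{Q_2,J}$. Every $e_{Q_j}$ is a linear combination of $\zeta_1,\zeta_2,\zeta_3,e_{Q_1},e_{Q_2}$. Hence these seven symbols determine every $X_{Q_j,J}$.

Consider user $\{1,2,3\}$ and the subfile $S=\{4\}$. The three symbols $X_{Q_5,J}$ involve the six symbols $Y_{ij5}$. The user computes $Y_{145},Y_{245},Y_{345}$ from its access caches and solves for $Y_{125},Y_{135},Y_{235}$. Each of these yields one missing mini-subfile. The user recovers the subfile $S=\{5\}$ from the symbols $X_{Q_4,J}$ in the same way. The rate is $7/30$.

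We now describe the general scheme.

*Placement Phase:* Use the placement of Section II-B. Each access cache stores a fraction $t_a/\Lambda$ of every file. Since $K\binom{\Lambda-r}{t_a}=AD$, each private cache stores a fraction $\binom{\Lambda-r}{t_a}\,t/(AD)=t/K$. Both memory constraints hold.

*Delivery Phase:* Fix $\mathcal Q_0\subseteq\mathcal Q$ of size $L-D+1$. The server sends

- $Y(\zeta_{J'})$ for every $J'\subseteq[D-1]$ of size $t+1$, and
- $X_{Q,J}$ for every $Q\in\mathcal Q_0$ and every $J\subseteq[D-1]$ of size $t$.

*Decodability:* We first show that the broadcast determines every $X_{Q,J}$. The columns of $V$ outside $\mathcal Q_0$ form an invertible matrix. Therefore $\zeta_1,\dots,\zeta_{D-1}$ and the $e_{Q'}$ with $Q'\in\mathcal Q_0$ form a basis of the linear forms. For any $Q\in\mathcal Q$, write
$$
e_Q=\sum_j\lambda_j\zeta_j+\sum_{Q'\in\mathcal Q_0}\lambda'_{Q'}e_{Q'} .
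$$
Multiply by $\zeta_J$, use $\zeta_j^2=0$, and apply $Y$. This gives
$$
X_{Q,J}=\sum_{j\notin J}\lambda_j\,Y(\zeta_{J\cup\{j\}})+\sum_{Q'\in\mathcal Q_0}\lambda'_{Q'}X_{Q',J},
$$
and every symbol on the right was sent.

Now fix a user $U$ and a $t_a$-set $S$ disjoint from $U$, and put $Q=U\cup S$. By Definition 1, every mini-subfile in (7) has a subfile index $S'\subseteq Q$.

- If $S'\ne S$, then $S'$ meets $U$, and the user reads the mini-subfile from an access cache.
- If $S'=S$, the term is either $W_{d_U,S,\mathcal T}$ or has $Q$ in its last index. In the second case it is stored in the private cache of $Q\setminus S=U$.

After cancelling the known terms, the user has
$$
\sum_{\substack{\mathcal T\subseteq\mathcal Q_S\setminus\{Q\}\\|\mathcal T|=t}}\Delta_{J,\mathcal T}\,W_{d_U,S,\mathcal T}
\qquad\text{for all }J\subseteq[D-1]\text{ with }|J|=t .
$$
The set $\mathcal Q_S\setminus\{Q\}$ has exactly $D-1$ members, so the corresponding columns of $V$ form an invertible matrix. The coefficient matrix of the system is the matrix of its $t\times t$ minors, which is invertible by the Cauchy–Binet formula. The user thus recovers every missing mini-subfile with index $S$. This holds for every $S$ disjoint from $U$, so the user obtains $W_{d_U}$.

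*Rate Characterization:* The server sends $\binom{D-1}{t+1}+(L-D+1)\binom{D-1}{t}$ symbols of $B/F$ bits each. The second form of (3) follows from
$$
\binom{D-1}{t}=\Big(1-\frac tD\Big)\binom Dt,\qquad
\binom{D-1}{t+1}=\Big(\frac{D}{t+1}-1\Big)\binom{D-1}{t}.
$$
This proves Theorem 2. ∎

### B. Lower Bound

For $\Omega\subseteq[\Lambda]$ with $|\Omega|\ge r$, define the *random ordering on $\Omega$* as follows. Choose a uniformly random permutation $\pi_1,\pi_2,\dots$ of $\Omega$. The *level* of a user $U\subseteq\Omega$ is the least $v$ with $U\subseteq\{\pi_1,\dots,\pi_v\}$. List the users by increasing level, and order each level independently and uniformly at random.

The $k$th user has level $v(k)=\min\{v:\binom vr\ge k\}$, and the union of the first $k$ users is $\{\pi_1,\dots,\pi_{v(k)}\}$. By symmetry, the user in each position is uniform among the $r$-subsets of $\Omega$.

Let $f(S,T)$ be the mean of $\ell_\sigma(S,T)$ under the random ordering on $[\Lambda]$. Lemma 1 gives
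$$
R\ge\mathbb E f(S,T). \tag{8}
$$
Let $q_k(S,T)$ be the probability that none of the first $k$ users of the random ordering on $[\Lambda]\setminus S$ belongs to $T$. For $|S|=a$,
$$
f(S,T)=\sum_{k=1}^{\binom{\Lambda-a}{r}}\frac{\binom{\Lambda-a}{v(k)}}{\binom{\Lambda}{v(k)}}\;q_k(S,T). \tag{9}
$$
Indeed, the fraction is the probability that the first $k$ users are all disjoint from $S$. Given that event, they are distributed as the first $k$ users of the random ordering on $[\Lambda]\setminus S$.

For a fixed $\gamma\ge0$, define
$$
\Phi(a)=\min\{f(S,T)+\gamma|T| : (S,T)\text{ is a type with }|S|=a\}.
$$
Note that $\Phi(a)\ge0$. The first claim handles bits stored in a number of access caches other than $t_a$.

**Claim 1.** *If $t_a\ge0$ is an integer with $1\le c<r$, then $\Phi(a)\ge(1+t_a-a)\,\Phi(t_a)$ for every integer $0\le a\le\Lambda$.*

*Proof.* For $a\ge t_a$, this follows from $\Phi\ge0$. Let $(S,T)$ be a type with $|S|=a<t_a$, and put $m=\Lambda-a$. Choose $j$ uniformly from $[\Lambda]\setminus S$, and set
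$$
S'=S\cup\{j\},\qquad T'=\{U\in T:j\notin U\}.
$$
Then $|T|=\frac{m}{m-r}\,\mathbb E_j|T'|$.

We may take $j$ to be the last element of the random permutation of $[\Lambda]\setminus S$. This shows that $q_k(S,T)=\mathbb E_j\,q_k(S',T')$ for $k\le\binom{m-1}{r}$. Also, for $r\le v\le m-1$,
$$
\binom mv\Big/\binom{m-1}{v}=\frac{m}{m-v}\ge\frac m{m-r}.
$$
Dropping the terms with $k>\binom{m-1}r$ from (9), we obtain
$$
f(S,T)+\gamma|T|\ \ge\ \frac{m}{m-r}\,\mathbb E_j\big[f(S',T')+\gamma|T'|\big]\ \ge\ \Big(1+\frac r{m-r}\Big)\Phi(a+1).
$$
Write $a=t_a-i$ with $i\ge1$. Then $m-r=c+i\le r-1+i\le ri$. Hence $\Phi(t_a-i)\ge\frac{i+1}{i}\,\Phi(t_a-i+1)$. Iterating gives $\Phi(t_a-i)\ge(i+1)\Phi(t_a)$. ∎

**Claim 2.** *If $c\ge1$ and $|S|=t_a$, then $f(S,T)\ge R_{\rm lb}(|T|)$.*

*Proof.* Put $t=|T|$ and $w_k=\binom{\Lambda-v(k)}{t_a}$. Equation (9) becomes $Af(S,T)=\sum_{k=1}^Dw_kq_k$. The weights $w_k$ are nonincreasing and equal $1$ for $k>D'$. Their sum is
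$$
\sum_{v=r}^{n}\binom{v-1}{r-1}\binom{\Lambda-v}{t_a}=L,
$$
as one sees by classifying the members of $\mathcal Q$ by their $r$th smallest element. Therefore $\sum_{k\le D'}w_k=L-D+D'$.

The union bound gives $q_k\ge1-kt/D$. Both $w_k$ and $1-kt/D$ are nonincreasing in $k$, so Chebyshev's sum inequality gives
$$
\sum_{k\le D'}w_kq_k\ge(L-D+D')\Big(1-\frac{t(D'+1)}{2D}\Big).
$$

For the remaining terms, we claim that
$$
\sum_{k>D'}q_k\ge\Big(1-\frac{tD'}D\Big)^+\frac{(D-D'-t)^+}{t+1}.
$$
This is trivial if $t>D-D'$. Otherwise, with probability $q_{D'}\ge(1-tD'/D)^+$, all members of $T$ lie in the last level. That level has $D-D'$ users in uniformly random order. The expected number of them that precede every member of $T$ is $(D-D'-t)/(t+1)$, which gives the inequality. Adding the two estimates proves the claim. ∎

*Proof of Theorem 3.* The first term of (5) is affine and nonincreasing in $t$. The second is a product of two nonnegative, nonincreasing convex functions on $[0,\infty)$, so it is also convex and nonincreasing. We can therefore choose $\gamma\ge0$ such that
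$$
R_{\rm lb}(t)+\gamma t\ge R_{\rm lb}(t_p)+\gamma t_p\qquad\text{for all }t\ge0 .
$$
By Claim 2, $\Phi(t_a)\ge R_{\rm lb}(t_p)+\gamma t_p$. For any uncoded placement, (2), (8) and Claim 1 now give
$$
R+\gamma t_p\ \ge\ \mathbb E\,\Phi(|S|)\ \ge\ (1+t_a-\mathbb E|S|)\,\Phi(t_a)\ \ge\ \Phi(t_a)\ \ge\ R_{\rm lb}(t_p)+\gamma t_p .
$$
Hence $R\ge R_{\rm lb}(t_p)$. ∎

*Proof of Corollary 2.* Condition (1) implies $c<r$, so Theorem 3 applies. Put $t=t_p$, $x=tD'/D=tc/n$ and $y=t/D$. Then $0<y\le x<1$ and $D-D'=\binom{n-1}{r-1}\ge r>t$. Both positive parts in (5) can thus be dropped. Substituting $D'=xD/t$ gives
$$
AR_{\rm lb}(t)=(L-D)\Big(1-\frac{x+y}2\Big)+\frac D{t+1}\left[x\Big(1+\frac1t\Big)\Big(1-\frac{x+y}2\Big)+(1-x)\Big(1-y-\frac xt\Big)\right].
$$
The square bracket equals $1-y-x(x-y)(t-1)/(2t)$. Subtracting from (3), we find
$$
A\big(R_{\rm new}-R_{\rm lb}(t)\big)=\frac{x-y}{2}\Big(L-D+\frac{x(t-1)}{t}\cdot\frac D{t+1}\Big)\le\frac{x-y}{2(1-y)}\,AR_{\rm new}.
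$$
Finally, $\delta=(x-y)/(1-y)\le x$. If $c=1$, then $D'=1$ and $\delta=0$. ∎

### C. Exact Trade-off for Large Access Caches

*Proof of Theorem 4.* At $t_a=a_0$ we have $c=1<r$, $L=\Lambda$, $D=r+1$ and $D'=1$. For $t=0,\dots,r+1$, both (3) and (5) reduce to $\rho(t)$. This proves (i).

For (ii), Theorem 2 achieves all triples in (6) except the last. The last is achieved by the same access placement, since every set of $a_0+2=\Lambda-r+1$ access caches meets every user.

Index the triples as $(a^{(i)},t^{(i)},R^{(i)})$. Let $R_{\rm ms}$ be the minimum of $\sum_i\theta_iR^{(i)}$ over probability vectors $\theta$ with $\sum_i\theta_ia^{(i)}\le t_a$ and $\sum_i\theta_it^{(i)}\le t_p$. This linear program is feasible because $t_a\ge a_0$, and memory sharing achieves $R_{\rm ms}$. By duality, there are $\mu,\gamma\ge0$ with
$$
R_{\rm ms}=\psi-\mu t_a-\gamma t_p,\qquad \psi=\min_i\big(R^{(i)}+\mu a^{(i)}+\gamma t^{(i)}\big).
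$$

Put $\Psi=\min_t(\rho(t)+\gamma t)\ge0$. Whenever $\mu\ge\Psi$, we have $\psi=\Psi+\mu a_0$. In that range the dual objective is nonincreasing in $\mu$, because $t_a\ge a_0$. We may therefore assume $\mu\le\Psi$.

Define $\Phi$ with this $\gamma$. We check that $\Phi(a)+\mu a\ge\psi$ for every $a$.

- Let $a\le a_0$. Claims 1 and 2, applied with $a_0$ in place of $t_a$, give $\Phi(a)\ge(1+a_0-a)\Psi$. Hence $\Phi(a)+\mu a\ge\Psi+\mu a_0\ge\psi$.
- Let $a=a_0+1$. Exactly one user is disjoint from $S$, so (9) gives $\Phi(a)=\min\{1/K,\gamma\}$. The two triples in (6) with first entry $a_0+1$ give the inequality.
- Let $a\ge a_0+2$. The last triple in (6) gives $\psi\le\mu(a_0+2)\le\Phi(a)+\mu a$.

By (2) and (8), every scheme with uncoded placement satisfies
$$
R+\mu t_a+\gamma t_p\ge\mathbb E\big[\Phi(|S|)+\mu|S|\big]\ge\psi .
$$
Thus $R\ge R_{\rm ms}$. ∎

## V. Numerical Comparisons

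The table uses the two systems plotted in [8], both with $\Lambda=10$ and $t_a=1$. The system with $r=8$ lies in the uniform-intersection subclass. The system with $r=7$ lies in the intersection class and has $c=2$. The last column is the bound of [8, Theorem 4], which was proved for the placement of Section II-B only.

| $r$ | $t_p$ | $R_{\rm int}$ [8] | $R_{\rm new}$ | $R_{\rm lb}$ | Bound of [8] |
|---|---|---|---|---|---|
| 8 | 1 | 0.5000 | 0.4889 | 0.4889 | 0.4889 |
| 8 | 3 | 0.2500 | 0.2167 | 0.2167 | 0.2167 |
| 8 | 5 | 0.1667 | 0.1111 | 0.1111 | 0.1111 |
| 8 | 7 | 0.1250 | 0.0472 | 0.0472 | 0.0472 |
| 7 | 1 | 2.7500 | 2.6250 | 2.5375 | 2.0389 |
| 7 | 2 | 2.2524 | 1.9833 | 1.7565 | 1.4113 |
| 7 | 3 | 2.0868 | 1.6500 | 1.2708 | 1.0921 |

For $r=8$ the gap closes. For $r=7$ both the upper and the lower bound improve.

Theorem 2 also applies outside the intersection class. In [7, Example 2], where $\Lambda=5$, $r=2$ and $t_a=t_p=1$, it lowers the rate from $40/30$ to $35/30$.

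## VI. Conclusions

We gave a delivery scheme for the CMAP placement of [7], [8] that works without the intersection condition. Within the intersection class, it strictly lowers the rate of [8] whenever $t_a\ge1$. For $N\ge K$ and uncoded placement, it is within a factor of two of optimal in that class. Under the same assumptions, together with memory sharing, it is exactly optimal when $r\ge2$ and $M_a/N\ge(\Lambda-r-1)/\Lambda$. We have not determined the exact optimum for the part of the intersection class with $c\ge2$, nor the optimum under coded placement.
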